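# The Approximation Threshold of Maximizing Shareable Costs in Spanning Tree Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost core of a cost sharing game consists of the allocations to which no proper coalition objects. We study the problem of maximizing the total cost shared in the almost core of a minimum cost spanning tree game, when negative shares (subsidies) are allowed. Zou, Lin, Uetz and Walter showed that this problem is NP-hard and left its approximability open. We prove that, up to an arbitrarily small loss, the ratios achievable in polynomial time are exactly those achievable for the value version of Lagrangian multiplier preserving approximation of the prize-collecting Steiner tree problem. In particular, computing an allocation is no harder than approximating the optimal value, although testing an allocation for stability is coNP-hard. We also give a deterministic $(1+\ln 2+\varepsilon)$-approximation for every fixed $\varepsilon>0$, and show that no ratio below $96/95$ is possible unless $\mathsf P=\mathsf{NP}$.

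## 1 Introduction

How much can the users of a network be charged before some of them prefer to build their own, and how well can such charges be computed? Zou, Lin, Uetz and Walter [17] formalized this question as linear optimization over the *almost core*, which is the core without its budget balance equation. For minimum cost spanning tree (MST) games they proved NP-hardness and gave a 2-approximation for non-negative shares. Their algorithm has no guarantee once subsidies are allowed. They asked whether the unrestricted problem can be approximated, and whether there are lower bounds on approximability.

We answer both questions for the unrestricted problem by identifying its approximation threshold with that of a classical network design problem. A *Lagrangian multiplier preserving* (LMP) algorithm for the prize-collecting Steiner tree problem loses a factor on the edge costs and nothing on the penalties. In the value version, the algorithm reports only the corresponding bound and need not output a tree. Theorem 1 shows that three tasks admit the same ratios, up to any fixed $\varepsilon>0$:

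- computing an almost core allocation of an MST game;
- approximating the almost core optimum of an MST game;
- the value version of LMP approximation.

We also show that the common threshold is at most $1+\ln 2<1.694$, and at least $96/95$ unless $\mathsf P=\mathsf{NP}$. The degree of the polynomial running time depends on $\varepsilon$ and is very large.

The main difficulty is to get from values to allocations. An allocation amounts to one upper bound for each subtree of a minimum spanning tree. Each bounds an NP-hard quantity, and together the bounds must satisfy exponentially many consistency constraints *exactly*. Bounds computed separately need not be consistent, and recomputing them from the leaves upwards can lose a factor at every level. We instead simplify the whole instance one length scale at a time, so that the approximation factor is lost only once. A dynamic program over the scales then produces consistent bounds.

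Section 2 fixes the notation. Section 3 introduces the prize-collecting problem, states the main theorems and discusses earlier work. Section 4 proves the hardness direction. Section 5 contains the algorithm, and Section 6 lists open problems.

## 2 The Almost Core of Spanning Tree Games

Let $N$ be a set of $n\ge2$ agents, and let $G$ be the complete graph on $N\cup\{0\}$ with non-negative rational edge weights $w$. In the *MST game* $(N,c)$, the cost $c(S)$ of a coalition $S\subseteq N$ is the weight of a minimum spanning tree of $G[S\cup\{0\}]$. We write $x(S)=\sum_{v\in S}x_v$, and likewise for other vectors. The almost core and its optimum are

$$AC=\{x\in\mathbb R^N: x(S)\le c(S)\ \ \forall S\subsetneq N\},\qquad \mathrm{OPT}=\max\{x(N):x\in AC\}.$$

There is no sign constraint on $x$. An *$\alpha$-approximation* returns $x\in AC$ with $x(N)\ge \mathrm{OPT}/\alpha$. To *approximate the optimum within $\alpha$* means to return a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. All algorithms in this paper are deterministic.

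We use the same symbol for a tree and its vertex set. For a length function $d$, we write $d(F)$ for the length of a tree $F$, and $\operatorname{mst}_d(Y)$ for the minimum length of a tree with vertex set $Y$.

## 3 Equivalent and Related Problems

A *prize-collecting instance* is a connected graph on a vertex set $V$ with a root $\rho$, lengths $d\ge0$, and prizes $p\ge0$ with $p_\rho=0$. A tree is *rooted* if it contains $\rho$. For $\alpha\ge1$ let

$$W_\alpha(p)=\max\{p(F)-d(F)/\alpha : F\text{ a rooted tree}\}.$$

Thus $W_1(p)$ is the maximum net worth, and $p(V)-W_1(p)$ is the optimum of the prize-collecting Steiner tree problem. An $\alpha$-LMP algorithm finds a rooted tree $F$ with

$$d(F)+\alpha\,p(V\setminus F)\le\alpha\,\bigl(p(V)-W_1(p)\bigr),$$

or equivalently $p(F)-d(F)/\alpha\ge W_1(p)$. The value version of this task is the following. An *$\alpha$-estimator* is a polynomial-time algorithm that returns a number $H$ with

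$$W_1(p)\le H\le W_\alpha(p).$$

Every $\alpha$-LMP algorithm gives an $\alpha$-estimator.

**Theorem 1.** *For every $\alpha\ge1$ the following are equivalent.*

(a) *For every fixed $\varepsilon>0$, the almost core problem for MST games has a polynomial-time $(\alpha+\varepsilon)$-approximation.*

(b) *For every fixed $\varepsilon>0$, the almost core optimum of MST games can be approximated within $\alpha+\varepsilon$ in polynomial time.*

(c) *For every fixed $\varepsilon>0$, there is an $(\alpha+\varepsilon)$-estimator.*

**Theorem 2.** *For every fixed $\varepsilon>0$, the almost core problem for MST games, with subsidies allowed, has a polynomial-time $(1+\ln2+\varepsilon)$-approximation.*

That (a) implies (b) is immediate. Section 4 shows that (b) implies (c). Section 5 shows that (c) implies (a), and proves Theorem 2.

A core allocation of an MST game can be read off a minimum spanning tree [2, 11]. Testing core membership is coNP-hard [7], and so is testing membership in $AC$, which contains that problem. Least core problems are NP-hard as well [8], and the hardness result of [17] is derived from this. Granot and Huberman [12] showed that the core is determined by the coalitions whose complements are connected in a minimum spanning tree. Lemma 4 adapts their observation to the almost core.

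The net worth $W_1$ cannot be approximated within any constant unless $\mathsf P=\mathsf{NP}$ [9]. Goemans and Williamson [10] gave a 2-LMP algorithm. Ahmadi et al. [1] obtained the ratio $1.7994$ for cost plus penalty, which is not an LMP guarantee. For the closely related $k$-MST problem, the ratio $1.94281$ was obtained recently [18].

Several of our techniques have well-known ancestors. Cutting trees into bounded pieces and averaging over the position of the cuts goes back to Borchers and Du [3] and to Hochbaum and Maass [14]. The constant $1+\ln2$ arises as in Zelikovsky's relative greedy algorithm [16], and we sample components as in Byrka et al. [4]. A linear program over bounded groups of terminals joined to the root also appears in [19]. Recursive composition as a way to amplify hardness is familiar from Halperin and Krauthgamer [13].

We need one property of the Goemans–Williamson algorithm.

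**Lemma 1.** *For a prize-collecting instance one can compute in polynomial time prizes $p'$ with $0\le p'\le p$ such that:*

(i) *$p'(F)\le2d(F)$ for every rooted tree $F$;*

(ii) *every rooted tree $F_0$ extends to a rooted tree $F$ with $d(F)-d(F_0)+p(V\setminus F)\le p'(V\setminus F_0)$;*

(iii) *$W_\alpha(p)=W_\alpha(p')+p(V)-p'(V)$ for all $\alpha\ge1$;*

(iv) *$W_\beta(p')\ge(1+\eta)W_\alpha(p')$ for $1\le\alpha<\beta$, where $\eta=\eta(\alpha,\beta)=\frac12(\frac1\alpha-\frac1\beta)$.*

*Proof.* Run the Goemans–Williamson algorithm, in the form given in [1], with penalties $p/2$. It charges the growth of every dual set avoiding the root to vertices of that set. Let $y_v$ be the total charged to $v\ne\rho$, and put $y_\rho=0$.

Dual feasibility gives $y(F)\le d(F)$ for every rooted tree $F$. By [1, Lemmas 2–4], the returned tree $F$ has $d(F)\le2y(F)$, and $y_v\le p_v/2$ holds with equality outside $F$. Hence $d(F)+p(V\setminus F)\le2y(V)$. By [1, Lemma 6], adding edges of length zero from the root to a vertex set makes $y$ vanish on that set and increases no $y_v$. Applying this to the vertex set of $F_0$ gives (i) and (ii) for $p'=2y$.

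In (iii), "$\le$" follows from $p'\le p$, and "$\ge$" follows by applying (ii) to a tree attaining $W_\alpha(p')$. By (i), such a tree has length at least $W_\alpha(p')/2$, which gives (iv). ∎

## 4 Hardness of Approximation

The *density* of a prize-collecting instance is the minimum of $d(F)/p(F)$ over rooted trees with $p(F)>0$.

**Lemma 2.** *If all non-root vertices have prize 1, then the density is the almost core optimum of an MST game that can be constructed in polynomial time.*

*Proof.* Take $\rho$ as node $0$ and the other vertices as agents. Complete the graph by edges too long to affect the density. Add one more agent $r$, joined to all nodes by edges of weight zero. Every coalition containing $r$ has cost zero.

Let $x\in AC$ and $t=x(N)$. The constraint for $N\setminus\{u\}$ gives $x_u\ge t$ for each $u\ne r$. So $t|S|\le c(S)$ whenever $r\notin S$, and $t$ is at most the density. Conversely, if $t$ is the density, then $x_u=t$ for $u\ne r$ and $x_r=t-(n-1)t$ define an element of $AC$ of value $t$. ∎

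**Proposition 1.** *In Theorem 1, (b) implies (c).*

*Proof.* Suppose that the optimum can be approximated within a rational factor $\alpha$. Fix a rational $\varepsilon\in(0,\frac1{3\alpha}]$ and put $\alpha_j=\alpha(1+j\varepsilon)$. We construct an $\alpha_4$-estimator.

*Step 1: a gap test.* We show how to distinguish instances of density at most 1 from instances in which $d(F)\ge\alpha_2\,p(F)$ for all rooted trees.

Let the instance have $m$ vertices. For each positive value $P$ among the prizes, put $\theta=\varepsilon^2P/m$ and build a new instance as follows. Attach a new root to the old one by an edge of length $\varepsilon P$. Give every old vertex $v$ exactly $\lfloor\min\{p_v,P\}/\theta\rfloor$ pendant neighbors at length zero. Give all non-root vertices the prize $\theta$.

In the first case, let $P$ be the largest prize in a tree of minimum density. Then the new density is at most $1+\varepsilon$. In the second case, every new density is at least

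$$\min_F\frac{d(F)+\varepsilon P}{p(F)+\varepsilon^2P}\ge\alpha_2>\alpha(1+\varepsilon),$$

since $1/\varepsilon\ge\alpha_2$. By Lemma 2 we can tell the two cases apart.

*Step 2: amplification.* By Lemma 1(i) and (iii), it suffices to estimate instances in which $p(F)\le2d(F)$ for all rooted trees. Given $H>0$, we build a test that accepts if $W_1\ge H$ and rejects if $W_{\alpha_3}\le H$.

Let $I_0$ be a single vertex of prize 1. To obtain $I_{j+1}$, take the given graph with lengths $d/H$ and no prizes. Identify each non-root vertex $v$ with the root of its own copy of $I_j$, whose lengths and prizes are scaled by $p_v/H$. Let $g_j(\xi)$ be the maximum of $\xi\cdot\text{prize}-\text{length}$ over the rooted trees of $I_j$. Then

$$g_0(\xi)=\xi,\qquad g_{j+1}(\xi)=\frac1H\max_F\bigl(g_j(\xi)\,p(F)-d(F)\bigr).$$

If $W_1\ge H$, then $g_j(1)\ge1$ for all $j$.

Now let $W_{\alpha_3}\le H$, let $0\le g\le\alpha_2$, and put $\delta=\frac12(1-\alpha_2/\alpha_3)$. If $p(F)\ge H$, then $d(F)\ge H/2$, so

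$$g\,p(F)-d(F)=g\Bigl(p(F)-\frac{d(F)}{\alpha_3}\Bigr)-\Bigl(1-\frac g{\alpha_3}\Bigr)d(F)\le(g-\delta)H.$$

If $p(F)<H$, then $g\,p(F)-d(F)\le(g-\frac12)p(F)\le\max\{0,g-\delta\}H$. Hence $g_j(\alpha_2)=0$ for the constant $j=\lceil\alpha_2/\delta\rceil$.

For this $j$ the instance $I_j$ has polynomial size. Attach a new root to it by an edge of length 1 and apply Step 1. This is the required test.

*Step 3: search.* Let $\eta=\eta(\alpha_3,\alpha_4)$. A positive $W_1$ lies between bounds of polynomial encoding length. Run the test on the polynomially many powers of $1+\eta$ covering this range, and let $H$ be the largest accepted value, or $0$ if there is none. By Lemma 1(iv),

$$W_1\le(1+\eta)H\le(1+\eta)W_{\alpha_3}\le W_{\alpha_4}. \qquad ∎$$

**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, the almost core optimum of MST games cannot be approximated in polynomial time within a constant smaller than $96/95$.*

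*Proof.* Root a Steiner tree instance at a terminal, and give every other terminal a prize exceeding the total length. If $L$ is the minimum length of a Steiner tree, then $W_\alpha=p(V)-L/\alpha$. So an $\alpha$-estimator approximates $L$ within $\alpha$. This is NP-hard for $\alpha<96/95$ [5]. ∎

## 5 Computing Almost Core Allocations

### 5.1 Preliminaries

Fix a minimum spanning tree $T$ of $G$, rooted at $0$. For $v\in N$, let $e_v$ be the edge to its parent, let $b_v=w(e_v)$, and let $T_v$ consist of $v$ and its descendants. The vector $b$ lies in the core [2, 11].

If $0$ has several children, their subtrees partition $N$ into proper coalitions of total cost $c(N)$, and $b$ is optimal. So assume that $0$ has a single child $r$.

For distinct $u,v\in N$, let $\Gamma(u,v)$ be the least weight of an edge of $G$ whose path in $T$ contains both $e_u$ and $e_v$. Put $\Gamma(u,u)=0$. A path containing $e_y$ and $e_{y'}$ contains every edge between them, so

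$$\max\{\Gamma(y,u),\Gamma(u,y')\}\le\Gamma(y,y')\qquad\text{for } y\in T_u,\ y'\in N\setminus T_u. \tag{1}$$

An *antichain* is a set of agents none of which is a descendant of another. A *region* is a non-empty set $X\subseteq N$ that is connected in $T$. It can be written as $X=T_v\setminus\bigcup_{u\in U}T_u$, where $v$ is its *top* and $U\subseteq T_v\setminus\{v\}$ is an antichain.

For every $S\subseteq N$, the forest $T[S\cup\{0\}]$ extends to a minimum spanning tree of $G[S\cup\{0\}]$. To see this, run Kruskal's algorithm with ties broken in favor of $T$. For a region $X$, the components of $T-X$ correspond to the elements of $U\cup\{v\}$. Therefore

$$c(N\setminus X)=c(N)-b(X)-b(U)+\operatorname{mst}_\Gamma(U\cup\{v\}). \tag{2}$$

**Lemma 3.** *For every $A\subseteq N\setminus\{r\}$,*
$$\sum_{v\in A}\bigl(\mathrm{OPT}-c(N)+b_v\bigr)\le\operatorname{mst}_\Gamma(A\cup\{r\}).$$

*Proof.* Let $u\in Y\subseteq N$. Root a shortest tree on $Y$ at $u$. Whenever a vertex and its parent lie on different sides of $e_u$, replace the parent by $u$. By (1), this shows

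$$\operatorname{mst}_\Gamma(Y)\ge\operatorname{mst}_\Gamma(Y\cap T_u)+\operatorname{mst}_\Gamma((Y\setminus T_u)\cup\{u\}).$$

Deleting the edges $e_v$, $v\in A$, splits $N$ into $|A|+1$ regions. By repeated use of the inequality above, their last terms in (2) sum to at most $\operatorname{mst}_\Gamma(A\cup\{r\})$. Summing $x(N\setminus X)\le c(N\setminus X)$ over these regions gives

$$|A|\cdot\mathrm{OPT}\le|A|\,c(N)-b(A)+\operatorname{mst}_\Gamma(A\cup\{r\}). \qquad ∎$$

**Lemma 4.** *Let $t\ge c(N)$ and $p_v=t-c(N)+b_v$. Suppose that $\pi\in\mathbb R^{N\setminus\{r\}}$ satisfies*

$$\pi_v\ge p_v+\pi(U)-\operatorname{mst}_\Gamma(U\cup\{v\}) \tag{3}$$

*for all $v\ne r$ and all antichains $U\subseteq T_v\setminus\{v\}$, and*

$$\pi(U)\le\operatorname{mst}_\Gamma(U\cup\{r\}) \tag{4}$$

*for all non-empty antichains $U\subseteq N\setminus\{r\}$. Define $x$ by $x(N)=t$ and $x(T_v)=b(T_v)-b_v+\pi_v$ for $v\ne r$. Then $x\in AC$.*

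*Proof.* By (2), conditions (3) and (4) say exactly that $x(X)\ge t-c(N\setminus X)$ for every region $X\ne N$.

Let $\emptyset\ne S\subsetneq N$, and let $X_1,\dots,X_j$ be the components of $T[N\setminus S]$. Call the components of $T[S\cup\{0\}]$ *pieces*. Let $g(S)$ be the minimum weight of edges of $G[S\cup\{0\}]$ that connect all pieces, so that $c(S)=w(T[S\cup\{0\}])+g(S)$.

We claim that $g(S)\ge\sum_i g(N\setminus X_i)$. If $j\ge2$, some piece $A$ is adjacent in $T$ to two of the $X_i$. Divide the components of $T-A$ into two non-empty classes. Root an optimal tree on the pieces at $A$. If one class is absorbed into $A$, then the parent edges of the pieces in the other class still connect all pieces. So the claim follows by induction on $j$.

No edge of $T$ touches two of the $X_i$. The claim therefore yields $c(N)-c(S)\le\sum_i\bigl(c(N)-c(N\setminus X_i)\bigr)$. As $t\ge c(N)$, we get

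$$x(N\setminus S)\ge\sum_i\bigl(t-c(N\setminus X_i)\bigr)\ge t-c(S). \qquad ∎$$

It remains to solve (3) and (4) for a large $t$. Fix a rational $\varepsilon\in(0,\frac12)$. We treat two settings at once; they differ only in the proof of Lemma 6.

- **Setting E.** An $\alpha$-estimator is given, $\alpha<\beta$ are rational, $\eta=\eta(\alpha,\beta)$, and $\kappa=\lceil8/\eta\rceil+9$.
- **Setting L.** No estimator is given, $\beta=1+\ln2$, and $\kappa=1$.

In both settings we use the constants

$$\lambda=\Bigl\lceil\frac{14(3\kappa+46)}\varepsilon\Bigr\rceil,\quad C=14\lambda(3\kappa+46),\quad J=\Bigl\lceil\frac{2C}\varepsilon\Bigr\rceil,\quad k=8C\cdot16^J,$$

and the scales $s_i=n\cdot4^{Ji}$ for $i\ge-1$.

### 5.2 Simplifying the Instance at One Scale

A *state of level $i$* consists of:

- a finite set $V\supseteq N$ of *points*;
- symmetric lengths $d:V\times V\to[0,\infty]$ with $d(y,y)=0$;
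- an *owner* $o(y)\in N$ for each point, with $o(v)=v$ for $v\in N$;
- integers $\sigma(v,y)\ge0$, the *deposit* of agent $v$ at point $y$.

We write $\sigma(X,Y)$ for the sum over $v\in X$ and $y\in Y$, and $\sigma(Y)=\sigma(N,Y)$. Let $V_u=\{y:o(y)\in T_u\}$. A state must satisfy two conditions.

**(S1)** If $u\in N$, $y\in V_u$ and $y'\notin V_u$, then $\max\{d(y,u),d(u,y')\}\le d(y,y')$.

**(S2)** If $\sigma(v,y)>0$, then $v\in T_{o(y)}$. For each $u\in N$, at most one point $y\notin V_u$ has $\sigma(T_u,y)>0$, and this point satisfies $d(u,y)\le28\lambda s_i$.

A state is *safe* if $\beta\sigma(F)\le d(F)$ for every tree $F$ of points that contains $r$. The algorithm never tests safety.

Take a threshold $D\in\{4s_i,4^2s_i,\dots,4^Js_i\}$ and put $\Delta=7\lambda D$. We construct a state of level $i+1$, the *child* for $D$, in three steps.

**Step 1: shortcuts.** This step turns deposits lying along a route into a discount on its length. Let $Y\subseteq V$ with $|Y|\le k$, and let $y,y'\in Y$ be distinct. Define

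$$d_Y(y,y')=\max_{A,A'}\ \min_H\ \max\bigl\{0,\ d(H)-\sigma(H\setminus(A\cup A'))\bigr\}.$$

Here $A\ni y$ and $A'\ni y'$ range over disjoint subsets of $Y$, and $H$ ranges over the trees on subsets of $Y$ that meet both $A$ and $A'$. Let $\tilde d(y,y')$ be the minimum of $d_Y(y,y')$ over all such $Y$, and let $\tilde d(y,y)=0$. Taking $Y=\{y,y'\}$ shows that $\tilde d\le d$.

**Lemma 5.** *Replacing $d$ by $\tilde d$ preserves* (S1) *and safety.*

*Proof.* Let $y\in V_u$ and $y'\notin V_u$. Let $g$ be the map that fixes one of the sets $V_u$, $V\setminus V_u$ pointwise and sends the other to $u$. By (S1), it increases no length. Assume $g(y)\ne g(y')$, as otherwise there is nothing to show.

Given admissible sets $A,A'\subseteq g(Y)$, take the best tree $H$ for their preimages in $Y$. The points of $H$ outside these preimages that are fixed by $g$ keep their deposits, and all other points of $Y$ lie in the preimages, because $u\in A\cup A'$. So a spanning tree of $g(H)$ shows that $d_{g(Y)}(g(y),g(y'))\le d_Y(y,y')$. The two choices of $g$ give (S1) for $\tilde d$.

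For safety, consider a tree $F\ni r$ whose edges may be original edges or shortcuts. Remove a shortcut of length $d_Y(y,y')$, and let $A,A'$ be the intersections of the two remaining parts with $Y$. Add the best tree $H$ for $A,A'$ and take a spanning tree. The points of $H\setminus(A\cup A')$ are new, so $\beta\sigma$ minus length does not decrease. The number of shortcuts drops, and induction completes the proof. ∎

**Step 2: zones.** Call $Y\subseteq V$ *rich* if $1\le|Y|\le k$, all $\tilde d$-lengths within $Y$ are at most $\Delta$, and

$$\sigma(Y)\ge\operatorname{mst}_{\tilde d}(Y)+4\Delta.$$

A point is *central* if it lies in a rich set. *Link* two points if at least one of them is central and their $\tilde d$-length is at most $\Delta$. A *zone* is a component of the link graph that contains a central point. Every rich set lies within one zone. Applying (S1) to a link that leaves $V_u$ gives:

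$$\text{a zone that meets both $V_u$ and $V\setminus V_u$ contains $u$.} \tag{5}$$

For a zone $Z$, let $o_Z$ be the lowest common ancestor of the owners of its points. The *zone instance* is the following prize-collecting instance. Its vertices are the points of $Z$, with lengths $\tilde d$, and a new root joined to every point of $Z$ at length $4\Delta$. The prize $p_y$ is $\sigma(y)$ for central $y$ and zero otherwise.

The next lemma divides the worth of a zone among the agents, so that every region receives almost as much as it could collect there by itself. This is the only place where the approximation factor is lost.

**Lemma 6.** *For each zone $Z$ one can compute in polynomial time an integer vector $\tau^Z\ge0$, indexed by $N$, such that:*

(i) *$\tau^Z(N)\le W_\beta(p)$ in the zone instance;*

(ii) *for every region $X$ and all rich sets $Y_1,\dots,Y_j\subseteq Z$,*
$$\sigma\Bigl(X,\bigcup_lY_l\Bigr)-\sum_l\bigl(\operatorname{mst}_{\tilde d}(Y_l)+4\Delta\bigr)\le\tau^Z(X)+\kappa\Delta;$$

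(iii) *if $\tau^Z_v>0$, then $v\in T_{o_Z}$, and either $Z$ meets $V_v$ or $v$ has a positive deposit at a central point of $Z$.*

*Proof.* We find a rational vector $\tau$ satisfying the claims with $\kappa-1$ in place of $\kappa$. Rounding down then loses at most $n\le\Delta$. For a vector $z$ with $0\le z\le p$, *deducting* $z$ means the following: lower the deposits at each central point $y\in Z$ by $z_y$ in total, keeping them non-negative, and give each agent the sum of its remaining deposits at these points.

*Setting L.* Put $c_Y=\operatorname{mst}_{\tilde d}(Y)+4\Delta$. Let $z$ maximize $z(Z)$ subject to $0\le z\le p$ and $z(Y)\le c_Y$ for all rich $Y\subseteq Z$. Obtain $\tau$ by deducting $z$. Then (ii) and (iii) hold, and $\tau(N)=p(Z)-z(Z)$.

By duality there are $\zeta_Y,\chi_y\ge0$ such that, with $\mu_y=\sum_{Y\ni y}\zeta_Y$,

$$\mu_y+\chi_y\ge1\ \ \forall y\in Z,\qquad \sum_Y\zeta_Yc_Y+\sum_yp_y\chi_y=z(Z).$$

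Select each rich $Y$ independently with probability $1-2^{-\zeta_Y}\le\zeta_Y\ln2$, and connect it to the root at cost $c_Y$. Let $F_0$ be a spanning tree of the result. It misses $y$ with probability $2^{-\mu_y}\le\chi_y+\mu_y/2$.

Apply Lemma 1 to the prizes $\beta p$; only the existence of $p'$ is needed here. We have $p'\le\beta p$ and $p'(Y)\le2c_Y$. The extension $F$ of $F_0$ therefore satisfies

$$\mathbb E\bigl[\tilde d(F)+\beta p(Z\setminus F)\bigr]\le\ln2\sum_Y\zeta_Yc_Y+\sum_yp'_y\Bigl(\chi_y+\frac{\mu_y}2\Bigr)\le\beta z(Z).$$

So $W_\beta(p)\ge p(Z)-z(Z)$, which is (i).

*Setting E.* Compute $p'$ from $p$ by Lemma 1, and obtain $\tau^1$ by deducting $p'$. For $L\subseteq Z$, let $W_\alpha[L]$ denote $W_\alpha$ for the prizes that equal $p'$ on $L$ and vanish elsewhere. Taking unions of trees shows that $W_\alpha[\cdot]$ is superadditive on disjoint sets. We also have

$$W_1[L]\le W_1[L\cap V_u]+W_1[L\setminus V_u]+8\Delta\qquad\forall u\in N. \tag{6}$$

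Indeed, if both parts are non-empty, then $u\in Z$ by (5). Take an optimal rooted tree for $L$. For each side of $V_u$, keep the parent edges of the points on that side, replace parents that are points on the other side by $u$, and join $u$ to the root. By (S1), this gives two connected rooted subgraphs whose total length exceeds the original length by at most $8\Delta$.

Now process the agents $v\in T_{o_Z}$ from the leaves upwards. Let $L_v$ be the set of points of $Z\cap V_v$ not yet removed. Use the estimator to compute $H_v\in[W_1[L_v],W_\alpha[L_v]]$. If $H_v\ge8\Delta/\eta$, *remove* $L_v$ and set

$$\tau^2_v=(1+\eta)H_v\ge W_1[L_v]+8\Delta.$$

All other entries of $\tau^2$ are zero. Put $\tau=\tau^1+\tau^2$. Property (iii) is clear. By superadditivity and Lemma 1(iv), $\tau^2(N)\le(1+\eta)W_\alpha(p')\le W_\beta(p')$. So (i) follows from Lemma 1(iii).

For (ii), by (S2) we may assume $X\subseteq T_{o_Z}$. Let $v$ be the top of $X$, and let $L$ be the set of points of $Z$ owned by agents in $X$. Each point of $L$ is either removed at an agent of $X$, or it lies in $L_v$ and $L_v$ is not removed. Split off the removed sets from the bottom upwards using (6). This gives $W_1[L]\le\tau^2(X)+8\Delta/\eta$.

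By (S2), the agents in $X$ have deposits at no more than one point of $Z\setminus L$. That point has $p'_y\le8\Delta$ by Lemma 1(i). Hence the left side of (ii) is at most

$$\tau^1(X)+W_1[L]+8\Delta\le\tau(X)+(\kappa-1)\Delta. \qquad ∎$$

**Step 3: the child.** For every zone $Z$, add a point $y_Z$ with owner $o_Z$, at first at infinite distance from all other points. Obtain $d'$ from $\tilde d$ by lowering all lengths within each set $Z\cup\{y_Z\}$ to at most $4\Delta$. Put $\sigma'(v,y_Z)=\tau^Z_v$, and set all other deposits to zero.

**Lemma 7.** *The child is a state of level $i+1$, and its total deposit is at most that of its parent. If the parent is safe, then so is the child.*

*Proof.* The bound on the total deposit follows from Lemma 6(i).

If two points of $Z\cup\{y_Z\}$ lie on different sides of $e_u$, then so do two points of $Z$. Thus $u\in Z$ by (5). Together with Lemma 5, this gives (S1).

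The first part of (S2) follows from Lemma 6(iii). For the second, suppose that $o_Z\notin T_u$ and $\tau^Z(T_u)>0$. If $Z$ meets $V_u$, then $u\in Z$ by (5). Otherwise an agent of $T_u$ has an old deposit at a central point $y\in Z\setminus V_u$. Then $d(u,y)\le28\lambda s_i\le\Delta$, so again $u\in Z$. Zones are disjoint, so $Z$ is unique, and $d'(u,y_Z)\le4\Delta\le28\lambda s_{i+1}$.

For safety, fix a zone $Z$. By Lemma 6(i) there is a forest $H$ in $Z$, say with $m$ components, such that

$$\beta\sigma(H)-\tilde d(H)-4\Delta m\ge\beta\sigma'(y_Z).$$

While some rich set in $Z$ is disjoint from $H$, add its shortest spanning tree as a new component. This preserves the inequality.

At the end, every central point of $Z$ has a path of length at most $\Delta$ to $H$, and every point of $Z$ has one of length at most $2\Delta$. These paths lie in $Z$. Assign each point to the component that its path reaches, and each point of $H$ to its own component. Every link has a central end, so a link between differently assigned points gives a path of length at most $4\Delta$ between two components. The links connect $Z$. Hence $H$ extends to a tree $H_Z$ in $Z$ with

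$$\beta\sigma(H_Z)-\tilde d(H_Z)\ge\beta\sigma'(y_Z)\ge0.$$

Now let $F'\ni r$ be a tree of finite length in the child. For each zone $Z$ in which $F'$ uses a lowered edge, add $H_Z$ and remove $y_Z$ if it is present. Replace each lowered edge by the paths from its ends in $Z$ to $H_Z$, which have total length at most $4\Delta$. A spanning tree $F$ of the result satisfies $\beta\sigma(F)-\tilde d(F)\ge\beta\sigma'(F')-d'(F')$. By Lemma 5, the left side is at most zero. ∎

### 5.3 Moving a Tree to the Next Scale

Lemma 7 shows that the simplification creates no profitable trees. We now show that, on average over the threshold, it also preserves the value of every tree, apart from a fixed charge for each point that must be retained.

A *pattern* in a state is a tree $K$ with finite edge lengths $\ell\ge0$, vertex prizes $q\ge0$, and a map $f:K\to V$ such that $d(f(a),f(a'))\le\ell(aa')$ for all edges $aa'$. The map need not be injective. The pattern is *funded by* $X\subseteq N$ if $q(f^{-1}(y))\le\sigma(X,y)$ for all points $y$.

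For $s\ge0$, let $\Phi_K(s)$ be the maximum of $\sum_S(q(S)-\ell(S)-s)$ over all families of vertex-disjoint subtrees $S$ of $K$. Then $0\le\Phi_K(s)\le q(K)$. The *value* of a pattern at level $i$ is

$$\operatorname{val}_i(K)=q(K)-(1+\varepsilon)\ell(K)-\varepsilon\,\Phi_K(s_i)-s_{i-1}|K|,$$

where $|K|$ is the number of vertices.

**Lemma 8.** *Let $K$ be a pattern in a state of level $i$, funded by a set $X$ that is a region or empty. Let $\emptyset\ne P\subseteq f(K)$. Then each of the $J$ children has a pattern $K'$ that is funded by $X$ and whose image contains $P$, such that, averaging over the children,*

$$\operatorname{avg}\ \operatorname{val}_{i+1}(K')\ \ge\ \operatorname{val}_i(K)+\tfrac12s_{i-1}|K|-Cs_{i+1}|P|.$$

*Proof.* Let $n_K=|K|$. Choose one preimage of each point of $P$, and root $K$ at one of them. Split vertices into copies joined by edges of length zero, keeping each prize on one copy, until every vertex has at most two children. This leaves at most $2n_K$ vertices. It does not change $\Phi_K$, because subtrees using copies of the same vertex can be merged at no cost. Fix the threshold $D$.

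*Tight subtrees.* Let $z$ be a maximal vector with $0\le z\le q$ and

$$z(S)\le\ell(S)+D\qquad\text{for all subtrees }S. \tag{7}$$

In particular, $z_a\le D$ for every vertex $a$. Call a subtree *tight* if it satisfies (7) with equality. For intersecting subtrees, $z-\ell$ is modular with respect to union and intersection. So the union of two intersecting tight subtrees is tight, and the maximal tight subtrees $Q_1,\dots,Q_m$ are disjoint. By the maximality of $z$, they contain every vertex $a$ with $z_a<q_a$.

By (7), $\Phi_K(D)\le q(K)-z(K)$, and the $Q_j$ attain this bound. Using the same family at $D/4$ gives

$$mD\le2\bigl(\Phi_K(D/4)-\Phi_K(D)\bigr). \tag{8}$$

*Cells.* Go through the vertices from the leaves upwards. For a vertex $a$, consider the set consisting of $a$ and the descendants reachable from it along unmarked vertices. Mark $a$ if this set has more than $k-2$ elements or $z$-weight above $\lambda^2D$. The sets that cause marks are disjoint.

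Next, mark the chosen preimages of $P$ and the top vertex of each $Q_j$. Finally, close the marked set under lowest common ancestors, which at most doubles its size. The resulting set $M$ satisfies

$$|M|\le2\Bigl(|P|+m+\frac{z(K)}{\lambda^2D}+\frac{2n_K}{k-2}\Bigr). \tag{9}$$

The components of $K-M$ are called *cells*, and there are at most $2|M|$ of them. Each cell $S$ has one marked neighbor above it and at most one below it. Let $\bar S$ be the subtree formed by $S$ and these neighbors. Then $|\bar S|\le k$ and $z(\bar S)\le(\lambda^2+2)D$.

*Shortcuts inside a cell.* We claim that for every subtree $H$ of $\bar S$ and all $a,a'\in H$,

$$\tilde d(f(a),f(a'))\le\ell(H)-z(H)+6\lambda D. \tag{10}$$

The right side is positive by (7), so assume $f(a)\ne f(a')$. Take $Y=f(H)$ and disjoint sets $A\ni f(a)$ and $A'\ni f(a')$. Color the vertices of $H$ red or blue if they map to $A$ or $A'$, respectively.

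Call the components of $H$ minus the $a$–$a'$ path *branches*. Delete all branches of $z$-weight above $\lambda D$. There are at most $\lambda+1$ of them, and by (7) each deletion increases $\ell-z$ by at most $D$. A *block* is a path vertex together with its at most two remaining branches. It has $z$-weight at most $(2\lambda+1)D$.

Take a shortest run of consecutive blocks that contains both colors. Only its end blocks contain colored vertices. Discarding everything before and after the run increases $\ell-z$ by at most $2D$. So the length of the run, minus the $z$-weight of its uncolored vertices, is at most

$$\ell(H)-z(H)+(\lambda+1)D+2D+2(2\lambda+1)D\le\ell(H)-z(H)+6\lambda D.$$

Since $z\le q$ and $K$ is funded, a spanning tree of the image of the run proves (10).

*Groups.* If a cell $S$ meets some $Q_j$, then $Q_j$ contains the upper neighbor $a$ of $S$, because the top of $Q_j$ is marked. So $Q_j$ is unique. In this case we call $E=S\cap Q_j$ a *group* with *anchor* $a$, and we write $E^\circ$ for the subtree on $E\cup\{a\}$. The forest $Q_j-E$ has at most two components. Applying (7) to them and using the tightness of $Q_j$ gives

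$$z(E)\ge\ell(E^\circ)-D. \tag{11}$$

Each marked vertex $a$ also forms a group $E=E^\circ=\{a\}$ with anchor $a$, for which (11) is trivial. There are at most $3|M|$ groups. They are disjoint, and their *surpluses* $\theta(E)=q(E)-z(E)$ sum to $q(K)-z(K)$.

*The new pattern.* The pattern $K'$ is built as follows.

- Keep the marked vertices, with their images and with prize zero, and keep the edges of $K$ between them.
- For each cell $S$ with two marked neighbors, join these neighbors by an edge of length $\ell(\bar S)-z(S)+\Delta$. This is allowed by (10).
- For each group $E$ with $\theta(E)>(\kappa+5)\Delta$, attach a leaf to its anchor by an edge of length $4\Delta$. The leaf has prize $\theta(E)-(\kappa+5)\Delta$ and image $y_Z$, where $Z$ is the zone containing $f(E^\circ)$.

The last item is well defined because $f(E^\circ)$ is rich. Indeed, by (10) and (11) all lengths within it are at most $D+6\lambda D\le\Delta$, and

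$$\sigma(f(E^\circ))\ge q(E)\ge z(E)+5\Delta\ge\ell(E^\circ)+4\Delta.$$

To check funding, let $E_1,\dots,E_j$, with $j\ge1$, be the groups whose leaves map to $y_Z$. By Lemma 6(ii) and (11),

$$\sum_lq(E_l)\le\sigma\Bigl(X,\bigcup_lf(E_l^\circ)\Bigr)\le\tau^Z(X)+\sum_l\bigl(z(E_l)+(\kappa+5)\Delta\bigr).$$

So the prizes of these leaves sum to at most $\sigma'(X,y_Z)$. If $X$ is empty, no leaves are attached.

*Its value.* We have

$$q(K')\ge q(K)-z(K)-3(\kappa+5)\Delta|M|,\qquad \ell(K')\le\ell(K)-z(K)+15\Delta|M|.$$

For the second bound, sum the non-negative numbers $\ell(\bar S)-z(S)+\Delta$ over all cells, use $z(M)\le\Delta|M|$, and add at most $12\Delta|M|$ for the leaf edges.

Moreover, $\Phi_{K'}(s)\le\Phi_K(s)$ for all $s$. To see this, set the lengths of the leaf edges to zero, which can only increase $\Phi_{K'}$. In an optimal family we may then assume that each attached leaf that is used lies in the same subtree as its anchor. Replace each subtree by the subtree of $K$ consisting of its marked vertices, the cells corresponding to its edges, and the groups corresponding to its leaves. These subtrees are disjoint, and no net worth is lost:

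- a marked vertex contributes at least the prize of its own leaf;
- a whole cell contributes $q(S)-\ell(\bar S)$, which is at least the prize of its leaf, if any, minus the length of its edge;
- a group taken without its cell contributes $q(E)-\ell(E^\circ)\ge\theta(E)-D$, which exceeds the prize of its leaf.

Finally, $|K'|\le4|M|$ and $4s_i\le\Delta$. Combining these estimates,

$$\operatorname{val}_{i+1}(K')-\operatorname{val}_i(K)\ge\varepsilon z(K)+\varepsilon\bigl(\Phi_K(s_i)-\Phi_K(s_{i+1})\bigr)+s_{i-1}n_K-(3\kappa+46)\Delta|M|,$$

where $\operatorname{val}_i(K)$ refers to the original pattern. By (9), the subtracted term is at most

$$CD|P|+CmD+\frac C{\lambda^2}z(K)+\frac{2CD}{k-2}n_K.$$

Here $D\le s_{i+1}$, $C/\lambda^2\le\varepsilon$, and $2Cs_{i+1}/(k-2)\le s_{i-1}/2$. The right side of (8) telescopes over the $J$ thresholds. So the average of $CmD$ is at most $\frac{2C}J(\Phi_K(s_i)-\Phi_K(s_{i+1}))$, and $2C/J\le\varepsilon$. The lemma follows. ∎

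### 5.4 The Algorithm

In a given state, a *$v$-pair* $(K,U)$ consists of an antichain $U\subseteq T_v$ and a pattern $K$ that is funded by $T_v\setminus\bigcup_{u\in U}T_u$ and satisfies $f(K)\supseteq U\cup\{v\}$. The cases $U=\emptyset$ and $U=\{v\}$ are allowed.

> **Algorithm 1.** Input: a target $t>c(N)$. Output: an allocation of value $t$, or failure.
>
> 1. Scale $w$ and $t$ so that $\varepsilon t=4s_0$. Put $p_v=t-c(N)+b_v$.
> 2. Let $I_0$ be the state of level $0$ with $V=N$ and $d=\Gamma/(1+\varepsilon)$. Its only deposits are $\sigma(v,v)=\lceil(p_v+3s_0)/(1-\varepsilon)\rceil$ for $v\ne r$.
> 3. Let $h\ge1$ be minimal with $s_{h-1}\ge\sigma(V)$. Starting from $I_0$, construct all children recursively up to level $h$.
> 4. For states $I$ of level $h$, set $R_v(I)=0$ for all $v\in N$. For a state $I$ of level $i<h$, averaging over its children $I'$, set
> $$B_v(I)=\operatorname{avg}R_v(I')-(2C+1)s_{i+1},$$
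> $$R_v(I)=\max\Bigl\{\operatorname{val}_i(K)+\sum_{u\in U}B_u(I):\ (K,U)\text{ a $v$-pair in $I$ with }|K|\le k\Bigr\}.$$
> 5. If $R_r(I_0)>0$, fail. Otherwise put $\pi_v=R_v(I_0)-2s_0$, and return the allocation of Lemma 4, scaled back.

The state $I_0$ satisfies (S1) by (1), and it satisfies (S2) trivially. The algorithm examines only patterns of constant size. The next lemma shows that its numbers nevertheless obey the constraints for patterns of every size.

**Lemma 9.** *Let $I$ be a state of level $i$ constructed by Algorithm 1.*

(i) *Every $v$-pair $(K,U)$ in $I$ satisfies $R_v(I)\ge\operatorname{val}_i(K)+\sum_{u\in U}(R_u(I)-s_i)$.*

(ii) *If $I$ is safe, then $R_r(I)\le0$.*

*Proof.* We use downward induction on $i$. At level $h$, Lemma 7 gives $\operatorname{val}_h(K)\le q(K)-s_{h-1}\le0$, and both claims hold. Let $i<h$, and omit $I$ from the notation.

Let $(K,U)$ be any $v$-pair. Apply Lemma 8 with $P=U\cup\{v\}$, and then apply (i) to $(K',U)$ in each child. This gives

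$$\operatorname{avg}R_v(I')\ge\operatorname{val}_i(K)+B(U)+\tfrac12s_{i-1}|K|+Cs_{i+1}(|U|-1). \tag{12}$$

We first show that every $v$-pair satisfies

$$R_v\ge\operatorname{val}_i(K)+B(U). \tag{13}$$

For $|K|\le k$ this holds by definition. For $|K|>k$ we have $\frac12s_{i-1}|K|\ge4Cs_{i+1}$. The $v$-pair consisting of one vertex of prize zero and the antichain $\{v\}$ shows that

$$R_v\ge B_v-s_{i-1}\ge\operatorname{avg}R_v(I')-(2C+2)s_{i+1}.$$

Together with (12) and $C\ge2$, this gives (13).

For (i), let $(K_u,U_u)$ attain $R_u$ for each $u\in U$. Join each $K_u$ to $K$ by an edge of length zero between preimages of $u$. Call the result $K^*$, and put $U^*=\bigcup_uU_u$. The funding sets are disjoint, and their union is $T_v\setminus\bigcup_{u\in U^*}T_u$. So $(K^*,U^*)$ is a $v$-pair. Cutting the new edges shows that

$$\Phi_{K^*}(s_i)\le\Phi_K(s_i)+\sum_{u\in U}\bigl(\Phi_{K_u}(s_i)+s_i\bigr).$$

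Hence $\operatorname{val}_i(K^*)\ge\operatorname{val}_i(K)+\sum_u(\operatorname{val}_i(K_u)-s_i)$. Applying (13) to $(K^*,U^*)$ proves (i).

For (ii), let $(K,U)$ attain $R_r$. If $U=\emptyset$, take a spanning tree $F$ of the image of $K$. Then $R_r\le q(K)-\ell(K)\le\sigma(F)-d(F)\le0$. If $U\ne\emptyset$, then (12) gives $R_r\le\operatorname{avg}R_r(I')$. This is at most zero, since the children are safe by Lemma 7. ∎

**Proposition 2.** *In both settings, Algorithm 1 runs in polynomial time, and any allocation it returns lies in $AC$. It does not fail if*

$$t\le\frac{1-\varepsilon}{\beta(1+\varepsilon)^2}\,\mathrm{OPT}.$$

*Proof.* *Feasibility.* Let $U\subseteq T_v\setminus\{v\}$ be an antichain. Let $K$ be a shortest tree on $U\cup\{v\}$ in $I_0$, with prize $\sigma(v,v)$ at $v$ and zero elsewhere. Then $(K,U)$ is a $v$-pair. Lemma 9(i) and $\Phi_K\le q(K)$ give

$$R_v(I_0)\ge(1-\varepsilon)\sigma(v,v)-\operatorname{mst}_\Gamma(U\cup\{v\})+\pi(U)+s_0|U|-s_{-1}(|U|+1).$$

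The last two terms sum to at least $-s_0$, and to at least $0$ if $U\ne\emptyset$. For $v\ne r$ this yields (3). For $v=r$ it yields (4), because $R_r(I_0)\le0$. So the output lies in $AC$ by Lemma 4.

*Success.* Put $\gamma=\beta(1+\varepsilon)/(1-\varepsilon)\ge1$. We have $\sigma(v,v)\le(p_v+\varepsilon t)/(1-\varepsilon)$ and $b_v\le c(N)$. Under the stated bound on $t$, every $v\ne r$ therefore satisfies

$$\beta(1+\varepsilon)\sigma(v,v)\le\gamma\bigl((1+\varepsilon)t-(c(N)-b_v)\bigr)\le\mathrm{OPT}-c(N)+b_v.$$

By Lemma 3, $I_0$ is safe. By Lemma 9(ii), the algorithm does not fail.

*Running time.* After scaling, $p_v\le t=4n/\varepsilon$. So the total deposit is $O(n^2)$, and $h=O(\log n)$. There are $O(J^h)$ states, each with at most $2^hn$ points, and both numbers are polynomial in $n$.

Deposits stay integral and polynomially bounded. Finite lengths keep a common denominator. Each new finite length is at most $4\Delta$ or at most $k$ times the largest old finite length, so encoding lengths stay polynomial. Shortcuts and rich sets are found by enumerating sets of at most $k$ points.

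To compute $R_v(I)$, enumerate the tree $K$, the map $f$ and the set $U\subseteq f(K)$. The function $\Phi_K$ is a maximum of constantly many linear functions of $(q,\ell)$. So the best $q$ and $\ell$ solve a linear program whose matrix comes from a fixed finite list. In particular, the values $R_v(I)$ also have polynomial encoding length. ∎

*Proof of Theorems 1 and 2.* The number $\mathrm{OPT}$ is the value of a linear program with a $0/1$ matrix. If positive, it lies between bounds of polynomial encoding length. Among the powers of $1+\varepsilon$ covering this range, run Algorithm 1 for all $t>c(N)$. Return the best allocation among the outputs and $b$. By Proposition 2, its value is at least

$$\frac{1-\varepsilon}{\beta(1+\varepsilon)^3}\,\mathrm{OPT}.$$

In Setting L this proves Theorem 2. In Setting E, $\beta$ may be chosen arbitrarily close to the ratio of the estimator, so (c) implies (a). With Proposition 1, this completes the proof of Theorem 1. ∎

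## 6 Conclusions

Maximizing shareable costs in MST games has the same approximation threshold as the value version of LMP approximation for prize-collecting Steiner trees. Any algorithm or hardness result with a constant ratio for one of these problems transfers to the other, with an arbitrarily small loss.

We have not determined the numerical value of the threshold. Assuming $\mathsf P\ne\mathsf{NP}$, our proofs place it between $96/95$ and $1+\ln2$. The proof of Corollary 1 shows that it is at least the threshold for approximating the length of a Steiner tree, and it would be interesting to know whether the two coincide.

Our results concern the problem with subsidies. The allocations in Lemma 2 subsidize one agent heavily, so the lower bound says nothing about the variant with $x\ge0$.

Finally, Zou et al. [17] propose to let an arbitrary downward-closed family describe the coalitions that may object. Lemma 3 uses the constraint for the complement of every region, so other families will need a different starting point.
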